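# Adversarial Accuracy of Graph Convolutional Networks under Per-Node Edge Budgets: Capacity and Overfitting Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for adversarial training of Graph Convolutional Networks (GCNs) control a smooth loss, while experiments report accuracy. We study when a guarantee for adversarial accuracy is possible without a margin assumption. Consider a fixed ReLU architecture with input and hidden widths at least four, on graphs with $N$ nodes, and an adversary who may flip one entry in each row of the adjacency matrix. We prove that the worst-case VC dimension of the adversarial 0-1 loss is either $\mathcal O(\log N)$ or $\Theta(N)$. It becomes linear at depth two for the symmetric normalized filter, and at depth three for the random walk and unnormalized filters. The lower bounds need only undirected edge deletions, and they grow exponentially with depth on large graphs of bounded degree. We also construct dense graphs on which full-batch adversarial training of a 15-parameter GCN, with exact attacks and a specified initialization, attains adversarial training accuracy 1 and adversarial test accuracy 0 from $\Omega(N)$ labels. These constructions use very small margins and high numerical precision.

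## 1 Introduction

GCNs [Kipf and Welling, 2017] classify a node by aggregating features over its neighborhood, so a few changed edges can alter a prediction [Zügner *et al.*, 2018]. Adversarial training responds by fitting the model against the worst admissible graph. It is useful only if robustness on the labeled nodes carries over to the other nodes.

Cao *et al.* (2025) study this question through uniform stability. Their structural adversary may change $\epsilon$ entries in every row of the adjacency matrix. For normalized filters, $n$ labels and $T$ iterations, they state a bound of order $C^T\big(\epsilon/(d_{\min}+1)+1/n\big)$ on the gap in a smooth loss, where $d_{\min}$ is the minimum degree. The perturbation term is the same for both common normalizations, and it is small on dense graphs. Their experiments, however, measure the gap in adversarial *accuracy*, by default for two layers and the symmetric filter.

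One might expect the theory to extend to accuracy. Without an attack, a small ReLU GCN has a small accuracy gap whatever its margins are, because its VC dimension is logarithmic in the number of nodes $N$.

We show that this extension fails already for two layers and the symmetric filter. That filter scales each message by the degree of its sender. By changing many degrees at once, the adversary can make one hidden unit evaluate exponentially many subset sums, and so read the digits of a single weight. Our contributions are as follows.

- For piecewise polynomial activations and independently attacked rows, we prove an $\mathcal O(\log N)$ capacity bound for fixed architectures and budgets. It covers one layer with the symmetric filter and up to two layers with the other filters.
- For ReLU-like activations, including ELU, we prove that one more layer raises the worst-case capacity of a width-four network to $\Theta(N)$. On large graphs of bounded degree, it is exponential in the depth.
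- We give an example in which gradient descent itself, from a specified initialization, attains an accuracy gap of 1. The weights are bounded, the activation may be smooth, and $d_{\min}$ and $n$ are both $\Omega(N)$.

| Reference | Filter and depth | Attack | Quantity | Result |
|---|---|---|---|---|
| Cao *et al.* (2025) | Normalized | Per node | Gap in smooth loss | $\mathcal O\big(C^T(\frac{\epsilon}{d_{\min}+1}+\frac1n)\big)$ |
| Theorem 1(a) | All three filters | $\mathcal O(1)$ flips in total | Capacity | $\mathcal O(\log N)$ |
| Theorem 1(b) | Symmetric, $K=1$; others, $K\le2$ | Per node, independent rows | Capacity | $\mathcal O(\log N)$ |
| Theorem 2 | Symmetric, $K\ge2$; others, $K\ge3$ | Per node | Worst-case capacity | $\Theta(N)$ |
| Theorem 3 | Symmetric, $K=2$ | Per node | Accuracy gap after training, in an example | $1$ |

Table 1: Summary of results. The capacity rows assume ReLU, a fixed budget, and a fixed $K$-layer architecture with input and hidden widths at least four.

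## 2 Related Work

**Adversarial generalization of GCNs.** Per-node budgets are used in certification [Bojchevski and Günnemann, 2019] and in adversarial training [Gosch *et al.*, 2023]. Cao *et al.* (2025) carry the stability analysis of Verma and Zhang (2019) over to such attacks. Sun and Lin (2024) and Liang *et al.* (2026) prove PAC-Bayesian margin bounds, and the bound of Sun and Lin pays nothing for edge attacks. Our results show that the picture changes once the margin is dropped.

**VC dimension under attacks.** Cullina *et al.* (2018) and Montasser *et al.* (2019) show that an adversary can increase the VC dimension arbitrarily, using hypothesis classes designed for that purpose. Attias *et al.* (2019) and Montasser *et al.* (2019) give upper bounds in terms of the number of perturbations. We borrow from Montasser *et al.* the idea of giving each hypothesis its own small set of successful attacks. Here it must be realized by a standard network of constant size under a standard threat model.

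**VC dimension of graph networks.** Scarselli *et al.* (2018) and Morris *et al.* (2023) study the VC dimension without attacks. The construction closest to ours is that of Daniëls and Geerts (2024). It stores $m$ bits in one weight and shatters $m$ graphs, each with exponentially many nodes. Theorem 1(a) shows that exponential size is unavoidable for a fixed piecewise polynomial GCN without attacks. We let the adversary enumerate the bit strings, and then $\mathcal O(m)$ nodes suffice. Storing bits in weights and counting polynomial cells layer by layer are classical techniques [Goldberg and Jerrum, 1995; Bartlett *et al.*, 1998].

## 3 Problem Setting

**Notations.** We write $[k]=\{1,\dots,k\}$ and $t_+=\max(t,0)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

A graph is simple and undirected, with $N\ge2$ nodes, adjacency matrix $\mathbf A$, feature matrix $\mathbf X$ with rows $\mathbf x_v$, and labels $y_v\in\{\pm1\}$. For an integer $\epsilon\ge1$, we use the attack set of Cao *et al.* (2025),
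$$\mathcal B_\epsilon=\{\widetilde{\mathbf A}\in\{0,1\}^{N\times N}:\ \operatorname{diag}\widetilde{\mathbf A}=0,\ \|\widetilde{\mathbf A}-\mathbf A\|_\infty\le\epsilon\}.$$
Its rows can be chosen independently. Let $\mathcal B^{s}_\epsilon$ consist of its symmetric members, and let $\mathcal B^-_\epsilon\subseteq\mathcal B^s_\epsilon$ consist of those that only delete edges.

Given $\widetilde{\mathbf A}$, the *row* of $u$ is $R_u=\{u\}\cup\{w:\widetilde A_{uw}=1\}$, and $\tilde d_u=|R_u|$. The filter $\tilde g=g(\widetilde{\mathbf A})$ has $\tilde g_{uw}=0$ for $w\notin R_u$. For $w\in R_u$, the entry is $1$ (unnormalized), $1/\tilde d_u$ (random walk), or $(\tilde d_u\tilde d_w)^{-1/2}$ (symmetric).

Starting from $\mathbf X_0=\mathbf X$, a $K$-layer GCN computes
$$\mathbf X_j=\sigma(\tilde g\mathbf X_{j-1}\mathbf W_j)\quad(1\le j<K),\qquad f_v(\mathbf W,\widetilde{\mathbf A})=(\tilde g\mathbf X_{K-1}\mathbf W_K)_v .$$
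Here $\mathbf W_K$ has one column, so the score $f_v$ plays the role of the difference of two logits. Let $p$ be the number of weights.

For an attack set $\mathcal B$, node $v$ is *robustly correct* if $y_vf_v(\mathbf W,\widetilde{\mathbf A})>0$ for all $\widetilde{\mathbf A}\in\mathcal B$. As in Cao *et al.* (2025), each node faces its own worst attack. Let $\mathrm{acc}_S(\mathbf W)$ be the fraction of robustly correct nodes in $S$. For a pool $U$ of nodes and a training set $S\subset U$, the adversarial accuracy gap is
$$G(\mathbf W)=\big|\mathrm{acc}_S(\mathbf W)-\mathrm{acc}_{U\setminus S}(\mathbf W)\big|.$$

## 4 Main Result

We define the capacity measure, state the assumptions, and then give upper and lower bounds. All proofs are in the appendices.

### 4.1 Robust Capacity

**Definition 1 (Robust Capacity).** *A node set $U$ is shattered if, for every $I\subseteq U$, some $\mathbf W$ makes the nodes of $U\setminus I$ robustly correct and those of $I$ not. The robust capacity $V$ is the largest size of a shattered set.*

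Thus $V\le N$ is the VC dimension of the adversarial 0-1 loss. If $S$ is a uniformly random subset of $U$ of size $n\le|U|/2$, then
$$\mathbb E\sup_{\mathbf W}G(\mathbf W)=\mathcal O\big(\sqrt{(V+1)/n}\big).\tag{1}$$
This is the classical VC bound [Vershynin, 2018, Theorem 8.3.23], combined with the fact that sampling without replacement does not increase the expected supremum [Tolstikhin *et al.*, 2014]. Conversely, if $U$ is shattered, every split admits weights with training accuracy 1 and test accuracy 0.

### 4.2 Assumptions

**Assumption 1.** *The activation $\sigma$ is piecewise polynomial with finitely many pieces.*

**Assumption 2.** *The activation satisfies $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)>t$ for $t<0$.*

**Remarks.** ReLU and leaky ReLU satisfy both assumptions. So does the function equal to $t$ on $[0,\infty)$, to $t+t^2/2$ on $[-1,0]$, and to $-1/2$ elsewhere, which has a Lipschitz derivative. ELU satisfies Assumption 2.

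### 4.3 Capacity Bounds

The filter and the depth enter through one exponent,
$$L=\begin{cases}K-1&\text{for the symmetric filter},\\K-2&\text{for the random walk and unnormalized filters}.\end{cases}$$

**Theorem 1 (Upper Bounds).** *Let Assumption 1 hold, and let the graph have maximum degree $\Delta$. The following bounds hold with constants depending only on $\sigma$.*

*(a) If every attack in $\mathcal B$ changes at most $B\ge0$ entries in total, then $V=\mathcal O\big(pK((B+1)\log N+\log p+K)\big)$.*

*(b) If $\mathcal B=\mathcal B_\epsilon$ and $L\le0$, then $V=\mathcal O\big(p(\epsilon\log N+\log p)\big)$.*

*(c) If $\mathcal B\subseteq\mathcal B_\epsilon$ and $L\ge1$, then $V=\mathcal O\big(pK(\epsilon(\Delta+\epsilon+1)^{L+1}\log N+\log p)\big)$.*

**Remarks.** Part (b) does not follow from counting attacks, since exponentially many can affect one node. It holds because the adversary's problem separates over the neighbors. This uses the independence of rows, and we do not claim it for $\mathcal B^s_\epsilon$.

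For the symmetric filter, the lower bound rests on the following encoding of a set by degrees.

**Lemma 1 (Degree Code).** *Let $h\ge1$ and $m\ge2$ be integers, and let $\rho=\sqrt{1+\epsilon/h}-1$. There are $\xi_1,\dots,\xi_{m-1}\in(0,1/m)$ with the following properties. For $I\subseteq[m-1]$ and integers $d_0,\dots,d_{m-1}\in[h,h+2\epsilon]$, put*
$$\theta_I=\sum_{j\in[m-1]}\xi_j+\rho\sum_{j\in[m-1]\setminus I}\xi_j,\qquad F_I(\mathbf d)=\sum_{j\in[m-1]}\frac{\xi_j}{\sqrt{d_j}}-\frac{\theta_I}{\sqrt{d_0}}.$$

*(a) If $d_j=h+\epsilon$ for $j\in I\cup\{0\}$ and $d_j=h$ otherwise, then $F_I(\mathbf d)=0$.*

*(b) If $F_I(\mathbf d)=0$, then $d_j<h+\epsilon$ for every $j\in[m-1]\setminus I$.*

**Theorem 2 (Lower Bound).** *Let Assumption 2 hold, and let $L\ge1$, $\Delta\ge8\epsilon$ and $N\ge10K\epsilon$. There is a graph with at most $N$ nodes, maximum degree at most $\Delta$ and features in $[-2,2]^4$ on which the $K$-layer GCN of hidden width four has*
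$$V\ge\min\Big\{\Big(\frac\Delta8\Big)^{L},\ \frac N{10K}\Big\}-1$$
*for every attack set with $\mathcal B^-_\epsilon\subseteq\mathcal B\subseteq\mathcal B_\epsilon$. The shattering weights lie in $[-2,2]$ and belong to a one-parameter family.*

**Remarks.** Fix $\epsilon$, an activation satisfying both assumptions, and an architecture with input and hidden widths at least four. Extra coordinates can be set to zero. Under $\mathcal B_\epsilon$, the worst-case capacity is then $\mathcal O(\log N)$ if $L\le0$ and $\Theta(N)$ if $L\ge1$. At depth two, the two normalized filters are therefore exponentially far apart. For $\epsilon=1$, $\Delta=16$ and large $N$, the capacity reaches $2^L-1$ with only $\mathcal O(K)$ weights. In terms of the degree, the exponents in Theorems 1(c) and 2 differ by one, and we do not close this gap.

**Remarks.** Weights stored with $Q$ bits each give $V\le pQ$, so any example of this kind needs high precision. Theorem 2 is consistent with margin bounds. It shows that under per-node attacks they cannot be replaced by a parameter count, as they can under a constant total budget.

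## 5 An Example of Robust Overfitting

Large capacity shows that overfitting weights exist. We now show that training can find them. With the cross-entropy loss $\ell(t)=\log(1+e^{-t})$, consider
$$\mathbf W^{t+1}=\mathbf W^t-\frac\eta n\sum_{v\in S}\nabla_{\mathbf W}\,\ell\big(y_vf_v(\mathbf W^t,\widetilde{\mathbf A}_{v,t})\big),\tag{2}$$
where $\widetilde{\mathbf A}_{v,t}$ is any attack maximizing the loss of $v$ at $\mathbf W^t$. This is the full-batch update in Algorithm 1 of Cao *et al.* (2025), with structural attacks and no regularizer.

We use two layers, the symmetric filter, four input features and three hidden units. The activation is ReLU, with any $\sigma'(0)\in[0,1]$, or the smooth Huberized ReLU, which equals $t_+^2/2$ for $t\le1$ and $t-1/2$ for $t\ge1$. Initially $\mathbf W_1$ has columns $(1,0,0,1)$, $(-1,0,0,0)$ and $(0,0,1,0)$, and $\mathbf W_2=(1,1,-1)^\top$. All 15 weights are trained.

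**Theorem 3 (Overfitting of Adversarial Training).** *Fix $\eta>0$ and integers $T\ge1$, $1\le\epsilon\le m$ and $1\le n\le m-2$. Let the attack set be $\mathcal B_\epsilon$ or $\mathcal B^s_\epsilon$. There is a graph with $N=33m$ nodes, minimum degree at least $m$, $\|\mathbf x_v\|_2\le1$ and all labels $+1$, together with a pool $U$ of $m-1$ nodes, for which the following holds. For every $S\subset U$ of size $n$ and every $1\le t\le T$, the iterate $\mathbf W^t$ of (2)*

*(a) has all entries in $[-2,2]$ and classifies all of $U$ correctly on the unattacked graph;*

*(b) satisfies $\mathrm{acc}_S(\mathbf W^t)=1$ and $\mathrm{acc}_{U\setminus S}(\mathbf W^t)=0$.*

**Remarks.** On these graphs $\|\tilde g\|_\infty\le\sqrt{33}$ under every attack. With the Huberized ReLU, the norm and smoothness constants of Cao *et al.* (2025) are therefore absolute on the region visited. For fixed $T,\eta,\epsilon$ and $n=\lfloor(m-1)/2\rfloor$, the expression in their Theorem 3(b) is $\mathcal O(1/N)$, while the accuracy gap is 1. This does not contradict a bound on the loss, because the adversarial scores are tiny. It shows that such a bound cannot be transferred to accuracy, even for 15 parameters.

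The same architecture with the random walk filter behaves differently under $\mathcal B_\epsilon$. By (1) and Theorem 1(b), its expected gap is $\mathcal O(\sqrt{\epsilon\log N/n})$ on every graph and for every training algorithm.

## 6 Conclusions

Under row-wise edge budgets, the worst-case robust capacity of a fixed ReLU GCN of width at least four jumps from at most logarithmic to linear in the number of nodes. The jump comes one layer earlier for the symmetric filter, and gradient descent can realize the resulting overfitting. Accuracy guarantees beyond the threshold therefore need a further hypothesis, such as a margin or limited precision. Our examples are worst cases and say nothing about typical benchmark graphs. We have not determined the exact exponent of the degree, or the capacity of two-layer random walk networks under symmetric flips.

## References

[Attias *et al.*, 2019] I. Attias, A. Kontorovich, and Y. Mansour. Improved generalization bounds for robust learning. In *ALT*, 2019.

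[Bartlett *et al.*, 1998] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[Bojchevski and Günnemann, 2019] A. Bojchevski and S. Günnemann. Certifiable robustness to graph perturbations. In *NeurIPS*, 2019.

[Cao *et al.*, 2025] C. Cao, H. Li, Y. Wang, R. Wu, and H. Chen. Adversarial training for graph convolutional networks: Stability and generalization analysis. In *IJCAI*, 2025.

[Cullina *et al.*, 2018] D. Cullina, A. Bhagoji, and P. Mittal. PAC-learning in the presence of evasion adversaries. In *NeurIPS*, 2018.

[Daniëls and Geerts, 2024] N. Daniëls and F. Geerts. A note on the VC dimension of 1-dimensional GNNs. arXiv:2410.07829, 2024.

[Goldberg and Jerrum, 1995] P. Goldberg and M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

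[Gosch *et al.*, 2023] L. Gosch, S. Geisler, D. Sturm, B. Charpentier, D. Zügner, and S. Günnemann. Adversarial training for graph neural networks: Pitfalls, solutions, and new directions. In *NeurIPS*, 2023.

[Kipf and Welling, 2017] T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. In *ICLR*, 2017.

[Liang *et al.*, 2026] Z. Liang, X. Yi, Q. Wen, and S. Jin. PAC-Bayesian adversarially robust generalization for message passing graph neural networks: A sensitivity analysis. arXiv:2606.06293, 2026.

[Montasser *et al.*, 2019] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *COLT*, 2019.

[Morris *et al.*, 2023] C. Morris, F. Geerts, J. Tönshoff, and M. Grohe. WL meet VC. In *ICML*, 2023.

[Scarselli *et al.*, 2018] F. Scarselli, A. C. Tsoi, and M. Hagenbuchner. The Vapnik-Chervonenkis dimension of graph and recursive neural networks. *Neural Networks*, 108, 2018.

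[Sun and Lin, 2024] T. Sun and J. Lin. PAC-Bayesian adversarially robust generalization bounds for graph neural network. arXiv:2402.04038, 2024.

[Tolstikhin *et al.*, 2014] I. Tolstikhin, G. Blanchard, and M. Kloft. Localized complexities for transductive learning. In *COLT*, 2014.

[Verma and Zhang, 2019] S. Verma and Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. In *KDD*, 2019.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Zügner *et al.*, 2018] D. Zügner, A. Akbarnejad, and S. Günnemann. Adversarial attacks on neural networks for graph data. In *KDD*, 2018.

## Appendix A: Proof of Theorem 1

We use the following consequence of Warren's theorem [Goldberg and Jerrum, 1995]. For $M,D\ge1$, any $M$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDM)^p$ sign patterns in $\{-,0,+\}^M$. Let the pieces of $\sigma$ have degree at most $r$, and let $C$ denote constants depending on $\sigma$.

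**A counting bound.** Suppose that, for each $v$, the attacks yield at most $k$ distinct functions $\mathbf W\mapsto f_v(\mathbf W,\widetilde{\mathbf A})$. Choose at most $kN$ attacks representing all these functions. Over these attacks, each layer has at most $kN^2p$ pre-activations.

We partition the weight space in $K$ rounds. After $j-1$ rounds, the pre-activations of layer $j$ are polynomials of degree at most $(r+1)^j$ on each cell. For $j<K$, round $j$ splits each cell by comparing these polynomials with the breakpoints of $\sigma$. Round $K$ splits by the signs of the scores.

The set of robustly correct nodes is constant on each final cell. Hence $2^V\le(C(r+1)^KkN^2p)^{pK}$, that is,
$$V=\mathcal O\big(pK(\log(kNp)+K)\big).\tag{3}$$

**Part (a).** Apply (3) with $k\le N^{2B}$.

**Part (c).** The function $f_v$ is determined by the rows of the nodes reachable from $v$ in at most $L+1$ steps of $\widetilde{\mathbf A}$. There are at most $(\Delta+\epsilon+1)^{L+1}$ such nodes, and each has at most $N^\epsilon$ admissible rows. Revealing the rows in breadth-first order gives $\log k\le\epsilon(\Delta+\epsilon+1)^{L+1}\log N$. Now apply (3) and use $K\le2^{L+1}$.

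**Part (b).** When $L\le0$, the score has the form
$$f_v=c(R_v)\sum_{u\in R_v}\psi_u(R_u),$$
where $c(R)$ is $1$, $|R|^{-1}$ or $|R|^{-1/2}$ according to the filter. For $K=1$, we take $\psi_u(R)=\mathbf x_u\mathbf W_1$, multiplied by $|R|^{-1/2}$ for the symmetric filter. For $K=2$, we take $\psi_u(R)=\sigma\big(c(R)\sum_{w\in R}\mathbf x_w\mathbf W_1\big)\mathbf W_2$.

There are at most $N^{\epsilon+1}$ admissible pairs $(u,R)$. A first round of splitting makes every $\psi_u(R)$ a polynomial of bounded degree. A second round fixes the signs of all differences $\psi_u(R)-\psi_u(R')$. On each resulting cell, every $u$ has a fixed minimizing row and a fixed maximizing row.

Rows are chosen independently. So for each pair $(v,R_v)$, the minimum of $y_vf_v$ over the other rows is a single polynomial on the cell. A third round fixes the signs of these polynomials, which determines the robustly correct nodes. Therefore $2^V\le(CN^{2\epsilon+2}p)^{3p}$. ∎

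## Appendix B: Proofs of Lemma 1 and Theorem 2

### B.1 Proof of Lemma 1

For fixed $I$ and $\mathbf d$, the quantity $F_I(\mathbf d)$ is a linear form in $\boldsymbol\xi$. Its $j$-th coefficient is $d_j^{-1/2}-d_0^{-1/2}$ for $j\in I$, and $d_j^{-1/2}-(1+\rho)d_0^{-1/2}$ otherwise. In case (a), all coefficients vanish.

Choose $\boldsymbol\xi\in(0,1/m)^{m-1}$ outside the kernels of the finitely many nonzero forms. Then $F_I(\mathbf d)=0$ forces all coefficients to vanish. For $j\notin I$, this gives
$$d_j=\frac{h\,d_0}{h+\epsilon}\le\frac{h(h+2\epsilon)}{h+\epsilon}<h+\epsilon.\qquad∎$$

### B.2 Proof of Theorem 2

An attack on target $i$ will succeed only if it passes three tests. It must delete certain marker edges, which exhausts the budgets near the target. It must reproduce a bit string stored in one weight. Finally, bit $i$ of that string must have a prescribed value.

**Step 1: The graph.** Let $b$ be the largest power of two not exceeding $\min\{\Delta/4,N/(5K)\}$. Then $b>\epsilon$, so $b\ge2$. Let $m$ be the largest power of two not exceeding $\min\{b^L,N/(5K)\}$. Then $b\le m$, and $m$ divides $b^L$. If $m\le N/(10K)$, maximality forces $m=b^L$ and $b>\Delta/8$. It therefore suffices to shatter $m-1$ nodes.

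We first build a *core* graph whose nodes lie on levels $0,\dots,K$. For each $i\in\{0,\dots,m-1\}$, it contains the following.

- A target $v_i$ on level 0, adjacent to $u_{1,i}$ and $q_{1,i}$.
- Nodes $u_{k,i}$ on levels $k=1,\dots,L+1$. For $k\le L$, join $u_{k,i}$ to $u_{k+1,(bi+r)\bmod m}$ for $0\le r<b$. We call $w_i=u_{L+1,i}$ a *bit node*.
- A path $q_{1,i},\dots,q_{L,i},w_i$, with $q_{k,i}$ on level $k$.
- For the symmetric filter, a node $a_i$ on level $K=L+1$, adjacent to $q_{L,i}$.
- For the other filters, a triangle $a_i,a_i',a_i''$ on level $K=L+2$, with all three nodes adjacent to $w_i$.

The map $(i,r)\mapsto bi+r$ is a bijection onto $\{0,\dots,bm-1\}$. Since $b\le m$, consecutive $u$-layers form a $b$-regular bipartite graph. Moreover, exactly $b^L/m$ ascending paths lead from each $u_{1,i}$ to each $w_j$.

The core has $(2K+1)m$ nodes. Add equally many *markers*. Join them to the core by an $\epsilon$-regular bipartite graph, whose edges we call *marker edges*, and to each other by a $2\epsilon$-regular circulant graph. The result has at most $5Km\le N$ nodes and maximum degree at most $4b\le\Delta$. All labels are $+1$. The *core row* of a core node consists of itself and its core neighbors.

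**Step 2: Markers fix the rows.** Define $\mathbf z\in\mathbb R^{\text{nodes}}$ to be 1 on markers. In the triangle case, give $a_i,a_i',a_i''$ the values $1,-\frac12,-\frac12$. All other entries are 0. We claim that $\tilde g\mathbf z\ge0$ under every attack in $\mathcal B_\epsilon$.

For the symmetric filter this is clear. Equality at a core node requires deleting its $\epsilon$ marker edges, which exhausts its budget and leaves its core row.

For the other filters, $(\tilde g\mathbf z)_u$ is a positive multiple of $\sum_{w\in R_u}z_w$. Before the attack, this sum equals $\epsilon$ at core nodes and is at least $\epsilon$ at markers. Each flip lowers it by at most 1, and by exactly 1 only when it deletes a neighbor with $z=1$. This proves the claim. Equality at a node of level at most $K-2$ leaves its core row. Equality at $w_j$ means that it keeps exactly one node among $a_j$ and its markers, and changes nothing else. Its degree does not depend on which one it keeps.

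Call an attack *pinned at $v_i$* if $(\tilde g^K\mathbf z)_{v_i}=0$. The filter has nonnegative entries and a positive diagonal. So an attack is pinned exactly when $\tilde g\mathbf z$ vanishes at every node reachable from $v_i$ in at most $K-1$ steps. By induction on $k\le K-1$, a node reached in $k$ steps is then a core node of level at most $k$, and its row is as just described.

**Step 3: The network.** Let $\boldsymbol\alpha,\boldsymbol\beta$ be vectors with entries in $[-1,1]$, supported on level $K$ and specified below. Set $\mathbf x_u=(1+\alpha_u,1+\beta_u,1,z_u)$. Take $\mathbf W_j=\mathbf I_4$ for $j\le K-2$. Since $\tilde g\mathbf X\ge0$, Assumption 2 gives $\mathbf X_{K-2}=\tilde g^{K-2}\mathbf X$.

Let $\mathbf W_{K-1}$ have the four columns $\pm(1,-\theta,\theta-1,0)$, $(0,0,1,0)$ and $(0,0,0,1)$, and let $\mathbf W_K=(1,1,-\delta,1)^\top$. Put $\mathbf t=\tilde g^{K-1}(\boldsymbol\alpha-\theta\boldsymbol\beta)$. Then
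$$f_v=P_v-\delta(\tilde g^K\mathbf 1)_v,\qquad P_v=(\tilde g^K\mathbf z)_v+\sum_{u\in R_v}\tilde g_{vu}\big(\sigma(t_u)+\sigma(-t_u)\big).$$
By Assumption 2, $\sigma(t)+\sigma(-t)\ge0$, with equality only at $t=0$. Hence $P_v\ge0$.

We will use finitely many values of $\theta$, and there are finitely many nodes and attacks. So one sufficiently small $\delta\in(0,1)$ ensures that $f_v>0$ whenever $P_v>0$, and $f_v<0$ whenever $P_v=0$.

Under an attack pinned at $v_i$, we have $t_{v_i}=0$, because $K-1$ steps from $v_i$ do not reach level $K$. Consequently,
$$\text{an attack misclassifies }v_i\iff\text{it is pinned at }v_i\text{ and }t_{u_{1,i}}=t_{q_{1,i}}=0.\tag{4}$$
Under such an attack, only walks that ascend at every step contribute to $t_{u_{1,i}}$ and $t_{q_{1,i}}$. The degrees of the $u$-nodes they visit below level $K$ depend only on the level.

Fix $I\subseteq[m-1]$. It remains to choose $\theta$ so that, for $i\in[m-1]$, no attack in $\mathcal B_\epsilon$ satisfies (4) when $i\notin I$, and some attack in $\mathcal B_\epsilon^-$ does when $i\in I$. Below, $\propto$ means equality up to a positive factor.

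**Step 4: The symmetric filter.** The core rows of $w_j$ and $a_j$ have sizes $h=b+2$ and $2$. Thus every attack has $d_j:=\tilde d_{w_j}\in[h,h+2\epsilon]$ and $\tilde d_{a_j}\ge2$. Take $\boldsymbol\xi$ from Lemma 1 and put $\mu=\sqrt{2/(h+\epsilon)}$. The nonzero signal entries are
$$\alpha_{w_j}=\xi_j,\quad\alpha_{a_j}=-\mu\xi_j\quad(j\in[m-1]),\qquad\beta_{w_0}=1.$$
Set $\theta=\theta_I\in[0,2]$. Under an attack pinned at $v_i$,
$$t_{u_{1,i}}\propto F_I(\mathbf d),\qquad t_{q_{1,i}}\propto d_i^{-1/2}-\mu\,\tilde d_{a_i}^{-1/2}.$$
If the second quantity vanishes, then $d_i=(h+\epsilon)\tilde d_{a_i}/2\ge h+\epsilon$. If the first also vanishes, Lemma 1(b) gives $i\in I$.

Conversely, let $i\in I$. Delete all marker edges except those at $w_j$ for $j\in I\cup\{0\}$. This attack lies in $\mathcal B_\epsilon^-$ and is pinned at $v_i$. The first quantity vanishes by Lemma 1(a), and the second vanishes because $d_i=h+\epsilon$ and $\tilde d_{a_i}=2$.

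**Step 5: The other filters.** The nonzero signal entries are $\alpha_{a_j}=2^{-j}$ for $j\in[m-1]$ and $\beta_{a_0'}=1$. Set $\theta=\sum_{j\in[m-1]\setminus I}2^{-j}$. Let $s_j\in\{0,1\}$ indicate whether $a_j\in R_{w_j}$. Under an attack pinned at $v_i$,
$$t_{u_{1,i}}\propto\sum_{j\in[m-1]}s_j2^{-j}-\theta,\qquad t_{q_{1,i}}\propto s_i.$$
The first quantity vanishes exactly when $\{j\in[m-1]:s_j=0\}=I$. So both can vanish only if $i\in I$.

Conversely, let $i\in I$. Delete all marker edges at levels below $K$, with one change: for each $j\in I$, replace one of the deletions at $w_j$ by the deletion of the edge $w_ja_j$. This attack lies in $\mathcal B^-_\epsilon$ and satisfies (4).

In both cases, $v_1,\dots,v_{m-1}$ are shattered. ∎

## Appendix C: Proof of Theorem 3

The first gradient step will write $S$ into the weights. The adversary then switches off the nodes that caused this step, so later updates are negligible. From then on, the degree code decides which targets are robustly correct.

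**Step 1: The graph.** For each $i\in\{0,\dots,m-1\}$, the core contains

- $v_i$ on level 0;
- $u_i,q_i,e_i^+,e_i^-$ on level 1, all adjacent to $v_i$;
- $w_i,a_i,c_i^+,\bar c_i^+,c_i^-,\bar c_i^-$ on level 2.

Join $u_i$ to every $w_j$, join $q_i$ to $w_i$ and $a_i$, and join $e_i^\pm$ to $c_i^\pm$ and $\bar c_i^\pm$. Make each level a clique. The core row of $w_j$ has size $h=7m+1$, and those of the other level-2 nodes have size $h'=6m+1$.

Add a clique of $22m$ markers, split into two halves. Join the first half to the core by an $\epsilon$-regular bipartite graph. The graph now has $33m$ nodes and minimum degree at least $m$. The pool is $U=\{v_i:i\in[m-1]\}$, and we identify $S$ with its set of indices.

Call an attack *pinned at $v_i$* if no row $R_u$ with $u\in R_{v_i}$ contains a marker. All these rows are then core rows.

Under any attack, a level-2 node whose core row has size $k$ has $\tilde d\in[k,k+2\epsilon]$. Every combination of such integers is attained by a pinned symmetric attack. To see this, delete all marker edges on levels 0 and 1. At each level-2 node, either delete marker edges or insert edges from a fixed $\epsilon$-regular bipartite graph between the core and the second half of the markers.

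**Step 2: The score and the features.** Let $\nu=1$ for ReLU and $\nu=2$ for the Huberized ReLU, so that $\sigma(t)=t_+^\nu/\nu$ for $t\le1$. Denote the columns of $\mathbf W_1$ by $\mathbf r_1,\mathbf r_2,\mathbf r_3$, write $\mathbf o=\mathbf W_2$, and put
$$\psi(\mathbf x)=\frac1\nu\sum_{k=1}^3o_k\langle\mathbf x,\mathbf r_k\rangle_+^\nu.$$
Markers have feature $(0,0,0,1)$. Nodes on levels 0 and 1 have feature zero, and nodes on level 2 will have small features. By homogeneity, an attack pinned at $v_i$ gives
$$f_{v_i}=\lambda_1\psi(\bar{\mathbf x}_{u_i})+\lambda_2\psi(\bar{\mathbf x}_{q_i})+\lambda_3\big[\psi(\bar{\mathbf x}_{e_i^+})+\psi(\bar{\mathbf x}_{e_i^-})\big].\tag{5}$$
Here $\bar{\mathbf x}_u=\sum_w\tilde d_w^{-1/2}\mathbf x_w$, summed over the level-2 core neighbors of $u$. The constants $\lambda_1,\lambda_2,\lambda_3>0$ depend only on $m$ and $\nu$. We call the first two terms of (5) the *decoder* and the last term the *encoder*.

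Take $\boldsymbol\xi$ and $\rho$ from Lemma 1. For small $\omega,\tau>0$, define
$$\kappa=h'^{-1/2}-(h'+2\epsilon)^{-1/2},\quad\gamma=\frac{\eta\lambda_3\kappa^\nu}2,\quad\mu=\sqrt{\frac{h'}{h+\epsilon}},\quad s=\tau^\nu,\quad\zeta=\frac{\gamma s\tau^2}{\rho n}.$$
For $j\in[m-1]$, let $\mathbf k_j^\pm=\tau(\pm1,\pm\xi_j,1+\tau^3,0)$ and set
$$\mathbf x_{c_j^\pm}=\mathbf k_j^\pm,\qquad\mathbf x_{\bar c_j^\pm}=-\mathbf k_j^\pm,\qquad\mathbf x_{w_j}=(\zeta\xi_j,0,0,0),\qquad\mathbf x_{a_j}=-\mu\,\mathbf x_{w_j}.$$
Finally, set $\mathbf x_{w_0}=(-\zeta\sum_j\xi_j,\,-\tau^2,\,\omega\zeta,\,0)$. All remaining features are zero.

The constant $\omega$ is fixed in Step 5, independently of $\tau$. Asymptotic notation refers to $\tau\to0$ with everything else fixed. It is uniform over the finitely many training sets, targets, attacks and times. Note that $\tau^3=o(s)$.

We record three facts, valid whenever $\mathbf W=\mathbf W^0+\mathcal O(s)$.

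(i) *Every worst attack on $v_i$ is pinned.* A pinned attack gives a score of $\mathcal O(s)$. Under an unpinned attack, some $u\in R_{v_i}$ has aggregated fourth feature at least $1/N$. Unit 1 at $u$ then contributes at least a positive constant independent of $\tau$. The only negative contributions come from unit 3, and they are $\mathcal O(\tau)$. Since $\ell$ is decreasing, the claim follows. The unattacked graph is unpinned, so it gives a positive score.

(ii) *The encoder is minimized separately.* We have $\bar{\mathbf x}_{e_i^\pm}=\kappa^\pm\mathbf k_i^\pm$ with $\kappa^\pm\in[-\kappa,\kappa]$, and the values $0$ and $\kappa$ are attainable. By Step 1, the adversary chooses $\kappa^+$, $\kappa^-$ and the decoder's degrees independently.

(iii) *The decoder has gradient $\mathcal O(s^2)$.* Its inputs are $\mathcal O(\tau^2)$, so its gradient in $\mathbf W$ is $\mathcal O(\tau^{2\nu})$.

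**Step 3: The first update.** At $\mathbf W^0$,
$$\psi(\mathbf k_i^\pm)=\frac s\nu\big(1-(1+\tau^3)^\nu\big)<0<\psi(-\mathbf k_i^\pm).$$
By (i) and (ii), every worst attack has $\kappa^+=\kappa^-=\kappa$. Units 1 and 3 are active on $\mathbf k_i^+$, and units 2 and 3 are active on $\mathbf k_i^-$. None of these six pre-activations is zero. Also, $-\ell'(f_{v_i})=\frac12+\mathcal O(s)$.

Put $\bar\xi=\frac1n\sum_{j\in S}\xi_j$. Differentiating (5) and using (iii), we find that $\mathbf W^1$ satisfies
$$\begin{aligned}
\mathbf r_1&=(1,0,0,1)+\gamma s\,(1,\bar\xi,1,0)+\mathcal O(s^2),\\
\mathbf r_2&=(-1,0,0,0)+\gamma s\,(-1,-\bar\xi,1,0)+\mathcal O(s^2),\\
\mathbf r_3&=(0,0,1,0)+\gamma s\,(0,0,-2,0)+\mathcal O(s^2),\\
\mathbf o&=(1,1,-1)+(\gamma s/\nu)(1,1,2)+\mathcal O(s^2).
\end{aligned}\tag{6}$$

**Step 4: Later updates.** Suppose that (6) holds. For small $\tau$, we have $o_1,o_2>1>|o_3|$. The inner products $\langle\mathbf k_i^+,\mathbf r_1\rangle$ and $\langle\mathbf k_i^-,\mathbf r_2\rangle$ are both
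$$\tau\big(1+\gamma s(2+\xi_i\bar\xi)+o(s)\big)>\tau,$$
whereas $\langle\mathbf k_i^\pm,\mathbf r_3\rangle=\tau(1-2\gamma s+o(s))<\tau$. Hence $\psi(\mathbf k_i^\pm)>0$. On $-\mathbf k_i^\pm$, unit 3 is inactive and one of the other units is active, so $\psi(-\mathbf k_i^\pm)>0$ as well.

Every worst attack therefore has $\kappa^+=\kappa^-=0$. The encoder contributes neither to the score nor to the gradient. By (iii), the next update is $\mathcal O(s^2)$. By induction, (6) holds for all $1\le t\le T$. Together with (i), this proves part (a).

**Step 5: Decoding.** Let $I=[m-1]\setminus S$ and $d_j=\tilde d_{w_j}$. Since $\gamma s\tau^2\bar\xi=\zeta\rho\sum_{j\in S}\xi_j$, equation (6) gives $\langle\mathbf x_{w_0},\mathbf r_1\rangle=-\zeta\theta_I+\mathcal O(\zeta s)$. Put
$$H_i=\xi_i\big(d_i^{-1/2}-\mu\,\tilde d_{a_i}^{-1/2}\big).$$
Up to errors of order $\zeta s$, the inner products with $(\mathbf r_1,\mathbf r_2,\mathbf r_3)$ are
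$$\zeta\big(F_I(\mathbf d),\,-F_I(\mathbf d),\,\omega d_0^{-1/2}\big)\ \text{ for }\bar{\mathbf x}_{u_i},\qquad\zeta\,(H_i,-H_i,0)\ \text{ for }\bar{\mathbf x}_{q_i}.$$
So a pinned attack with $\kappa^\pm=0$ gives
$$f_{v_i}=\frac{\zeta^\nu}\nu\Big[E-\lambda_1\omega^\nu d_0^{-\nu/2}+\mathcal O(s)\Big],\qquad E=\lambda_1|F_I(\mathbf d)|^\nu+\lambda_2|H_i|^\nu.$$

Over all $I$, $i$ and degrees, $E$ takes finitely many values, none of which depends on $\omega$ or $\tau$. Fix $\omega$ so that $\lambda_1\omega^\nu$ is smaller than every positive value of $E$. For sufficiently small $\tau$, the score is then positive when $E>0$ and negative when $E=0$.

If $H_i=0$, then $d_i=(h+\epsilon)\tilde d_{a_i}/h'\ge h+\epsilon$. By Lemma 1(b), $E=0$ therefore forces $i\in I$. Conversely, for $i\in I$, the degrees of Lemma 1(a) together with $\tilde d_{a_i}=h'$ give $E=0$, and Step 1 realizes them by a symmetric attack.

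Thus $v_i$ is robustly correct exactly when $i\in S$, which proves part (b). For small $\tau$, all features have norm at most 1. ∎
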